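# White-Noise Targets Drive Deep Gated Networks to a Weight Distribution That Identifies the Geometry of Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pogodin et al. (2024) proposed reading the geometry of synaptic plasticity from weight distributions. Their theory covers small changes in a linear model, so the distribution it predicts is mostly inherited from unknown initial weights. Here we find the distribution that learning itself produces in the long run, without linearization and at any depth.

We study continuous-time mirror descent on the squared loss in feedforward networks whose gates do not depend on the weights. The target is white noise plus a linear teacher carried by direct input–output synapses. We assume a growth condition on the potential, two incoming and two outgoing synapses or more per hidden neuron, and sufficiently rich stimuli. From any initial density, the weights then converge to an explicit product Gibbs law conditioned on one conserved quantity per hidden neuron. The limit does not depend on the stimulus distribution.

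In wide networks with equal layers and i.i.d. initialization, the weight histogram forgets the initialization too, and it determines the geometry by an explicit formula. Gradient descent gives Gaussian weights. Exponentiated gradient gives gamma weights. Each log-normal law comes from exactly one geometry, which we compute. Finally, if the teacher uses a multi-synaptic path, no smooth positive density is stationary for all stimuli.

## 1 Introduction

Cortical synaptic weights are roughly log-normal, and this shape persists while individual synapses change substantially (Loewenstein et al., 2011; Buzsáki & Mizuseki, 2014). Pogodin et al. (2024) asked what such observations reveal about synaptic geometry, meaning the potential $\phi$ of a mirror descent rule. For linear regression with $D$ weights and $N=o(D^{1/(5+\delta)})$ weakly correlated examples, they showed that the linearized change in $\nabla\phi(w)$ is asymptotically Gaussian. They also showed that different potentials can fit the same measured histogram when the initial weights are unknown.

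This leaves open which weight distribution a geometry produces and then maintains. Answering that requires following the weights far from their initial values, where a deep network is no longer close to its linearization.

We solve this problem for gated networks with noisy targets. Backpropagation through such a network preserves volume in the dual space. Moreover, the output error is the derivative of a sum of single-synapse energies along the backpropagated direction. Together, these facts turn scalar noise in the teaching signal into a heat bath for all synapses. We obtain:

- the exact long-time joint law of the weights at any finite depth and width (Theorem 1);
- a network equation for the temperature of each synapse, with a finite-size bound on the histogram (Theorem 2);
- a one-to-one correspondence between geometries and long-time distributions of a given mean (Theorem 3).

In this model, log-normal weights do not point to exponentiated gradient, although the two are often associated (Pogodin et al., 2024; Cornford et al., 2024). They require updates that scale as $w^{3/2}$ near the mean weight.

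### 1.1 Related work

Stationary weight distributions have long been derived from single-synapse Fokker–Planck equations (van Rossum et al., 2000). For stochastic gradient descent near a quadratic minimum, the usual approximation is Gaussian (Mandt et al., 2017).

The exact results we know for deep networks with label or minibatch noise are Euclidean, and they reduce the dynamics to one-dimensional diffusions. They cover diagonal networks with a scalar input (Ziyin et al., 2023) and decoupled modes of linear networks (Chen et al., 2023; Corlouer et al., 2026). These works allow a teacher but use an Itô model of discrete steps, so their setting differs from ours. Noisy mirror flows were studied by Raginsky & Bouvrie (2012). Mirror Langevin samplers (Chewi et al., 2020) inject full-rank noise designed to produce a chosen law, whereas our noise is one scalar added to the target.

We use gated networks in the sense of Fiat et al. (2019) and Saxe et al. (2022). Their balance laws are known for gradient flow (Du et al., 2018) and have mirror flow versions (Marcotte et al., 2024; Jacobs & Montúfar, 2026). In the Euclidean case, Marcotte et al. (2025) prove that these laws are complete for path parametrizations on acyclic graphs, and Leroy et al. (2026) study their level sets through the incidence matrix. Our Lemma 4 is a global, measurable counterpart for general potentials.

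The single-synapse laws that appear below are the conjugate priors of Diaconis & Ylvisaker (1979). Their inversion is the one-dimensional link between moment measures and Stein kernels (Stein, 1986; Cordero-Erausquin & Klartag, 2015; Fathi, 2019). That link is classical. Our contribution is to show that learning in a deep network produces these laws.

## 2 Mirror descent framework

Weights lie in an open interval $I$. The potential $\phi\in C^2(I)$ has $\phi''>0$, and the dual weight is $\theta=\phi'(w)\in\Theta=\phi'(I)$. For $m\in I$, define the *energy* of a synapse as the Bregman divergence

$$E_m(w)=D_\phi(m,w)=\int_m^w(u-m)\,\phi''(u)\,du,\qquad\text{so that}\qquad \frac{dE_m}{d\theta}=w-m. \tag{1}$$

Throughout, $\phi$ is *admissible*: $\Theta$ is unbounded, and $E_m(w)/\log(2+|w|)\to\infty$ at both ends of $I$. This condition does not depend on $m$. It holds for $w^2/2$, for negative entropy $w\log w$, and for the smoothed $p$-norms $(w^2+\epsilon^2)^{p/2}$ with $p>1$.

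For $\beta>0$, define the probability law

$$\nu_{\beta,m}(dw)=\frac{1}{Z_m(\beta)}\,e^{-\beta E_m(w)}\,\phi''(w)\,dw=\frac{1}{Z_m(\beta)}\,e^{-\beta E_m}\,d\theta. \tag{2}$$

The energy is convex in $\theta$ and diverges at both ends of $\Theta$. Hence $Z_m(\beta)$ and all moments of the energy are finite.

### 2.1 Gated networks with noisy targets

**Networks.** A network is a finite directed acyclic graph without parallel edges or isolated vertices. Its sources are inputs, its sinks are outputs, and its other $H$ neurons are hidden. It has $D$ synapses. A *path* runs from an input to an output, and $L$ is the largest number of synapses on a path. We assume throughout that every hidden neuron has at least two incoming and two outgoing synapses.

Synapse $e$ has effective weight $v_e=w_e-m_e$. A stimulus $s$ assigns a real number $s_i$ to every neuron. An input has activity $a_i=s_i$. Any other neuron uses $s_j$ as a gate, so that $a_j=s_j\sum_{i\to j}v_{ij}a_i$. The output gates select the readout being trained:

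$$f_s=\sum_{\text{outputs }o}a_o=\sum_{\text{paths }\gamma}\chi_\gamma(s)\,v_\gamma,\qquad \chi_\gamma(s)=\prod_{i\in\gamma}s_i,\qquad v_\gamma=\prod_{e\in\gamma}v_e. \tag{3}$$

Gates may be nonlinear functions of the input, context signals or dropout masks. They do not depend on the weights.

**Teachers.** Synapses that touch a hidden neuron share one offset $m_e=m\in I$. For signed weights one can take $m=0$. For positive weights, $m$ represents fixed inhibition.

A *direct* synapse, from an input to an output, may have any $m_e\in I$. These offsets encode a linear teacher, and $f_s$ is the output minus that teacher. With no hidden neurons and one ungated output, $f_s=x^\top(w-w^*)$ with $w^*_e=m_e$. This is the regression model of Pogodin et al. (2024).

**Learning.** Each *episode* presents one stimulus for a time $\tau>0$, with noise $\xi(t)$ added to the target. Write $J_s=\nabla_wf_s$ for the backpropagated direction. Mirror flow on the squared loss is

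$$\dot\theta=(\xi(t)-f_s)\,J_s. \tag{4}$$

Let $\Phi^s_\lambda$ be the flow of the vector field $J_s$ on $\Theta^D$. The solution of (4) is $\theta_t=\Phi^s_{\lambda_t}\theta_0$ with $\dot\lambda=\xi-f_s$. We take $\xi$ to be white, which means

$$\theta_t=\Phi^s_{\lambda_t}\theta_0,\qquad d\lambda_t=-f_s(\theta_t)\,dt+db_t,\qquad\lambda_0=0. \tag{5}$$

Here $b$ is a Brownian motion with variance $2Tt$, drawn afresh in each episode, and $T>0$ is the noise level. Equation (5) is the Stratonovich reading of (4), as appropriate for rapidly varying continuous signals (Sussmann, 1978).

**Rich stimuli.** Rescaling a hidden neuron leaves $f_s$ unchanged, so the vectors $J_s(v)$ span at most $D-H$ dimensions. We call a stimulus distribution $P$ *rich* if $\{J_s(v):s\in\operatorname{supp}P\}$ spans $D-H$ dimensions for all $v\in\mathbb R^D$ outside an algebraic set that is empty or has codimension at least two. This condition does not involve $\phi$.

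In linear regression, richness says that the inputs span $\mathbb R^D$. In a deep network, Lemma 3 shows that it holds for almost every set of $N>D-H$ stimuli. It also holds for any inputs that span the input space, combined with independent dropout gates.

## 3 Long-time weight distributions in mirror descent

The *charge* of a hidden neuron $j$ is

$$Q_j=\sum_{e\text{ into }j}E_m(w_e)-\sum_{e\text{ out of }j}E_m(w_e).$$

A *voltage* $V$ assigns $0$ to every input, $1/T$ to every output, and a value to each hidden neuron, increasing strictly along every synapse. The voltage drop across a synapse serves as its inverse temperature:

$$\beta_{ij}=V_j-V_i,\qquad \pi_V=\bigotimes_e\nu_{\beta_e,m_e}. \tag{6}$$

**Theorem 1 (long-time law).** *In the setting of Section 2:*

*(a) For every stimulus and every voltage $V$, an episode conserves $Q$ and is reversible with respect to $\pi_V$.*

*(b) Let the stimuli be i.i.d. from a rich distribution $P$, and let the initial law $\rho_0$ have a density. Then the law $\rho_t$ of the weights after $t$ episodes converges in total variation to*

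$$\rho_\infty=\int\pi_V(\,\cdot\mid Q=q)\;\rho_0(Q\in dq).$$

*The limit does not depend on $V$, $P$ or $\tau$. With no hidden neurons, it is exactly $\bigotimes_e\nu_{1/T,m_e}$.*

*Proof sketch.* The field $J_s$ is divergence-free, and it changes $\sum_e\beta_eE_{m_e}(w_e)$ at rate $f_s/T$. So (5) is a Langevin diffusion for $\pi_V$ along a curve. Each path adds the same energy to all of its synapses, which makes learning a flow of energy through the graph. Such flows can change everything except the charges. Full proofs are in Appendix A. ∎

Every voltage gives the same conditional law. For one of them, the conditioning has little effect. Let $\bar E(\beta)$ be the mean energy under $\nu_{\beta,m}$.

**Theorem 2 (temperatures and histograms).** *In Theorem 1(b), let the initial weights be independent. Suppose the initial energy of each non-direct synapse has variance at most $A$ and differential entropy at least $-A$. Then exactly one voltage satisfies*

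$$\sum_{e\text{ into }j}\bar E(\beta_e)-\sum_{e\text{ out of }j}\bar E(\beta_e)=\mathbb E_{\rho_0}Q_j\qquad\text{for all hidden }j, \tag{7}$$

*and for this voltage*

$$\mathrm{KL}(\rho_\infty\,\|\,\pi_V)\le CL\sqrt{HD}. \tag{8}$$

*The constant $C$ depends only on $\phi,m,T,A$ and a positive lower bound on the $\beta_e$.*

*Let $S$ be a set of synapses with the same $(\beta_e,m_e)$, and let $\Delta_S$ be the Kolmogorov distance between their histogram and $\nu_{\beta_e,m_e}$. Then*

$$\lim_{t\to\infty}\mathbb E\,\Delta_S^2\le\frac{CL\sqrt{HD}+\log3}{|S|}. \tag{9}$$

Equation (7) is Kirchhoff's current law, with the mean energy of a synapse as its current.

**Corollary.** *Take $L\ge2$ fully connected layers of $n\times n$ synapses, with $n\ge2$ and i.i.d. rich stimuli. Let the initial weights be i.i.d. from any fixed density whose energy has finite variance and finite differential entropy. Then the Kolmogorov distance $\Delta$ between the histogram of any layer and $\nu_{1/(LT),\,m}$ satisfies $\lim_{t\to\infty}\mathbb E\Delta^2=O(n^{-1/2})$.*

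Indeed, $\mathbb E_{\rho_0}Q_j=0$ here, so $\beta_e=1/(LT)$ solves (7). The limiting histogram keeps no trace of the inputs, the gates or the initial distribution.

**Applicability to other targets.** The law is robust to tasks of limited duration. For permanent tasks, the restriction to direct teachers is necessary in the following sense.

**Proposition.**

*(a) Add to the target any bounded, progressively measurable signal $u$. For stimuli chosen independently of the weights and noise, and for every voltage,*

$$\mathrm{KL}(\rho_t\|\pi_V)\le\mathrm{KL}(\rho_0\|\pi_V)+\frac1{4T}\,\mathbb E\int_0^{t\tau}u^2.$$

*(b) Add to the target a permanent teacher $y_s=\sum_\gamma c_\gamma\chi_\gamma(s)$, with $c_\gamma\ne0$ for some path of two or more synapses. Then no positive $C^1$ probability density on $\Theta^D$ is stationary for every stimulus.*

Suppose the network of the Corollary has reached $\rho_\infty$. By (a) and (16) below, $o(n^2)$ episodes of any uniformly bounded task leave its limiting histogram unchanged.

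**Applicability to other learning rules.** Stationarity also holds for some networks with ordinary nonlinear neurons. Take a feedforward network with membrane potentials $z_j=\sum_iv_{ij}a_i$ and activities $a_j=\psi(z_j)$, where $\psi$ is $C^1$ with polynomial growth. Use a fixed readout $f=\sum_jc_jz_j$ and the three-factor rule (4) with $J_{ij}=c_ja_i$. Then $J_{ij}$ does not depend on $w_{ij}$, and $\sum v_{ij}J_{ij}=f$. By Lemma 2, $\bigotimes_e\nu_{1/T,m_e}$ is stationary. We do not claim convergence for this rule.

## 4 Estimating synaptic geometry from one distribution

Multiplying $\phi$ by a constant only changes the learning rate, and adding an affine function changes nothing. We regard potentials related in this way as the same geometry.

**Theorem 3 (inversion).** *The law $\nu_{\beta,m}$ has mean $m$, and its density $p$ satisfies*

$$\frac1{\phi''(w)}=\frac{\beta}{p(w)}\int_w^{\sup I}(u-m)\,p(u)\,du. \tag{10}$$

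*Thus $\nu_{\beta,m}$ determines the geometry, even when $\beta$ and $m$ are unknown.*

*Conversely, let $p$ be a positive continuous density on an open interval $I\ne\mathbb R$, with mean $m$ and all moments finite. For each $\beta>0$, (10) defines an admissible potential for which $\nu_{\beta,m}$ has density $p$.*

The factor $1/\phi''(w)$ is the size of a weight update per unit of credit signal. Equation (10) says that it is proportional to the Stein kernel of the weight distribution. Here are four cases.

| Geometry | $1/\phi''(w)$ | $\nu_{\beta,m}$ |
|---|---|---|
| Gradient descent | $1$ | Gaussian, mean $m$, variance $1/\beta$ |
| Exponentiated gradient | $w$ | Gamma, shape $\beta m$, rate $\beta$ |
| Soft bounds on $(0,1)$ | $w(1-w)$ | Beta$(\beta m,\ \beta(1-m))$ |
| Equation (11) | see below | Log-normal, mean $m$, log-variance $\sigma^2$ |

The geometry in the last row is

$$\frac1{\phi''(w)}=\beta\sigma^2m^2\int_0^1\Big(\frac wm\Big)^{1+t}e^{\sigma^2t(1-t)/2}\,dt. \tag{11}$$

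Its slope on log–log axes lies strictly between 1 and 2. By the symmetry $t\leftrightarrow1-t$, the slope at $w=m$ is exactly $3/2$ for every $\sigma$.

**Practical use.** The right side of (10) needs one histogram. The left side can be measured separately, from the weight dependence of short-term changes. Comparing the two tests the model with a single free scale factor.

Pooling is valid only across synapses with common $(\beta,m)$, as in the Corollary. A heterogeneous teacher gives a mixture of the laws (2), and (10) then applies to each component separately.

## 5 Discussion

For gated networks with white-noise targets and direct teachers, we found the long-time weight distribution exactly. The geometry fixes the family of single-synapse laws. The noise level, wiring and initial charges fix the temperatures. Provided the stimuli are rich, their statistics play no role.

This complements the picture of Pogodin et al. (2024). Starting from nearly equal weights, a Gaussian dual change under exponentiated gradient gives a nearly log-normal histogram. In the setting of the Corollary, that shape is transient and gives way to a gamma law.

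We prove no convergence rate, and we report no simulations or fits to data. Our theorems do not cover backpropagation through weight-dependent gates, as in ReLU networks, or discrete gradient steps. For permanent multi-synaptic teachers, the Proposition excludes a smooth positive joint law common to all stimuli. Whether the histogram remains universal in wide networks with such teachers is open.

## References

- Bochnak, Coste & Roy (1998). *Real Algebraic Geometry*. Springer.
- Buzsáki & Mizuseki (2014). The log-dynamic brain. *Nat. Rev. Neurosci.* 15.
- Chen, Kunin, Yamamura & Ganguli (2023). Stochastic collapse. *NeurIPS*.
- Chewi et al. (2020). Exponential ergodicity of mirror-Langevin diffusions. *NeurIPS*.
- Cordero-Erausquin & Klartag (2015). Moment measures. *J. Funct. Anal.* 268.
- Corlouer, Semler, Strang & Gietelink Oldenziel (2026). Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366.
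- Cornford et al. (2024). Brain-like learning with exponentiated gradients. *bioRxiv*.
- Diaconis & Ylvisaker (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.
- Du, Hu & Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Fathi (2019). Stein kernels and moment maps. *Ann. Probab.* 47.
- Fiat, Malach & Shalev-Shwartz (2019). Decoupling gating from linearity. arXiv:1906.05032.
- Jacobs & Montúfar (2026). Implicit bias of mirror flow in homogeneous neural networks. arXiv:2605.19458.
- Karatzas & Shreve (1991). *Brownian Motion and Stochastic Calculus*. Springer.
- Leroy, Nurisso & Vaccarino (2026). Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200.
- Loewenstein, Kuras & Rumpel (2011). Multiplicative dynamics underlie the emergence of the log-normal distribution of spine sizes in the neocortex in vivo. *J. Neurosci.* 31.
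- Mandt, Hoffman & Blei (2017). Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18.
- Marcotte, Gribonval & Peyré (2024). Keep the momentum. arXiv:2405.12888.
- Marcotte et al. (2025). Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.
- Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Meyn & Tweedie (2009). *Markov Chains and Stochastic Stability*. Cambridge.
- Pogodin, Cornford, Ghosh, Gidel, Lajoie & Richards (2024). Synaptic weight distributions depend on the geometry of plasticity. *ICLR*. arXiv:2305.19394.
- Raginsky & Bouvrie (2012). Continuous-time stochastic mirror descent on a network. *IEEE CDC*.
- Saxe, Sodhani & Lewallen (2022). The neural race reduction. *ICML*.
- Stein (1986). *Approximate Computation of Expectations*. IMS.
- Sussmann (1978). On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.* 6.
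- van Rossum, Bi & Turrigiano (2000). Stable Hebbian learning from spike timing-dependent plasticity. *J. Neurosci.* 20.
- Ziyin, Li & Ueda (2023). Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671.

# Appendices

## A Convergence of the weight distribution

The argument proceeds as follows.

- Lemma 1 collects standard facts about flows on the graph.
- Lemma 2 shows that an episode is well defined and reversible.
- Lemma 3 gives sufficient conditions for richness.
- Lemma 4 shows that every invariant function depends only on the charges.
- Theorem 1 then follows from the spectral theorem, and Theorem 2 from a lower bound on the density of the charges.

**Setup.** We work in dual coordinates, and $\nabla$ means $\nabla_\theta$. Write $E_e=E_{m_e}(w_e)$ and $Q=BE$, where $B$ is the $H\times D$ incidence matrix of the hidden neurons. The indicator $1_\gamma\in\mathbb R^D$ of a path satisfies $B1_\gamma=0$. Voltages exist: give a hidden neuron its longest distance from an input, divided by $LT$.

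Fix a voltage and set $\mathcal H=\sum_e\beta_eE_e$, so that $\pi=\pi_V\propto e^{-\mathcal H}d\theta$. The sublevel sets of $\mathcal H$ are compact in $\Theta^D$.

Define the path fields $Y_\gamma=\nabla_vv_\gamma$, viewed as $C^1$ vector fields on $\Theta^D$. Then $J_s=\sum_\gamma\chi_\gamma(s)Y_\gamma$. Component $e$ of $Y_\gamma$ does not depend on $\theta_e$. Together with (1), this gives

$$\operatorname{div}Y_\gamma=0,\qquad Y_\gamma\cdot\nabla E_e=v_\gamma\,1_{e\in\gamma}. \tag{12}$$

Hence every $Y_\gamma$ and every $J_s$ conserves $Q$.

The $\beta_e$ sum to $1/T$ along each path. Admissibility gives $1+|v_e|\le C_\epsilon e^{\epsilon E_e}$ for every $\epsilon>0$. Therefore $J=J_s$ and $f=f_s$ satisfy

$$\operatorname{div}J=0,\qquad J\cdot\nabla\mathcal H=f/T,\qquad |f|\le C_se^{\mathcal H}. \tag{13}$$

Call a set $R$ of synapses *complete* if it contains an incoming and an outgoing synapse of every hidden neuron. The set of all synapses is complete, and it stays complete after deleting any one synapse. Let $B_R$ be the restriction of $B$ to the columns in $R$.

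**Lemma 1.** *Let $R$ be complete.*

*(i) Every $z\in\mathbb R^H$ equals $B_RE$ for some $E\ge0$ with $\|E\|_1\le L\|z\|_1$.*

*(ii) The paths inside $R$ cover $R$. Their indicators span $\ker B_R$, which has dimension $|R|-H$.*

*Proof.* From a hidden neuron $j$, follow $R$ backward to an input. The matrix $B$ maps the indicator of this chain to the $j$th unit vector. Following $R$ forward to an output gives minus that unit vector. This proves (i) and the dimension count.

Extending a synapse in both directions gives a path, so the paths cover $R$. Any element of $\ker B_R$ therefore becomes nonnegative after adding enough path indicators. A nonzero nonnegative element of the kernel has a whole path in its support, because inflow equals outflow at hidden neurons. Subtracting a suitable multiple of that path shrinks the support, and induction proves (ii). ∎

**Lemma 2.** *Let $J$ and $f$ be $C^1$ and satisfy (13). Then (5) does not explode, and the law of $\lambda_\tau$ is equivalent to Lebesgue measure on the maximal interval of the flow. The transition operator of an episode is a self-adjoint, positive semidefinite contraction on $L^2(\pi)$.*

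*Proof.* Fix $\theta$, and let $(\lambda_-,\lambda_+)$ be the maximal interval on which $\Phi_\lambda\theta$ exists. Put $W(\lambda)=\mathcal H(\Phi_\lambda\theta)\ge0$. By (13), $W$ is $C^2$ and $d\lambda=-TW'(\lambda)\,dt+db$.

**No explosion.** By Feller's test, it suffices that $\int e^W$ diverges at both ends (Karatzas & Shreve, 1991, Proposition 5.5.22). This is clear at an infinite end. At a finite end, the flow leaves every compact set, so $e^{-W}\to0$. By (13), $(e^{-W})'=-fe^{-W}/T$ is bounded. Hence $e^{W(\lambda)}\ge c/|\lambda-\lambda_\pm|$, and the integral diverges.

**Transition law.** Apply Girsanov's theorem up to the exit time of a compact subinterval, and remove the stochastic integral with Itô's formula. Then let the subinterval grow. For measurable $F\ge0$, this gives

$$\mathbb EF(\lambda_\tau)=\mathbb E\Big[F(b_\tau)\,e^{-\frac12(W(b_\tau)-W(0))-\int_0^\tau\kappa(\Phi_{b_t}\theta)\,dt}\,;\ b_{[0,\tau]}\subset(\lambda_-,\lambda_+)\Big],$$

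where $\kappa=f^2/(4T)-\frac12J\cdot\nabla f$. The exponential is positive, which proves the equivalence with Lebesgue measure.

**Symmetry.** Let $K^\tau$ be the transition operator. For $h_1,h_2\ge0$, the inner product $\langle h_1,K^\tau h_2\rangle_\pi$ is a fixed constant times

$$\mathbb E\int h_1(\theta)\,h_2(\Phi_{b_\tau}\theta)\,e^{-\frac12\mathcal H(\theta)-\frac12\mathcal H(\Phi_{b_\tau}\theta)-\int_0^\tau\kappa(\Phi_{b_t}\theta)\,dt}\,d\theta.$$

The integral runs over those $\theta$ whose flow exists along $b$. Substitute $\theta'=\Phi_{b_\tau}\theta$ and $b'_t=b_{\tau-t}-b_\tau$. The first map preserves volume because $\operatorname{div}J=0$. The second preserves the law of Brownian motion. The substitution exchanges $h_1$ and $h_2$, so $K^\tau$ is reversible, and hence a self-adjoint contraction. Finally, $K^\tau=(K^{\tau/2})^2$ is positive semidefinite. ∎

Put $r=D-H$ and $\mathcal S(v)=\operatorname{span}_\gamma Y_\gamma(v)$. Let $\Omega$ be the set of $v\in\mathbb R^D$ with at most one zero coordinate.

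**Lemma 3.** *We have $\dim\mathcal S(v)\le r$, with equality on $\Omega$. The distribution $P$ is rich if the functions $\chi_\gamma$ are linearly independent on its support. For $N>r$ and Lebesgue-almost every $(s^1,\dots,s^N)$, every $P$ whose support contains these stimuli is rich.*

*Proof.* If no coordinate vanishes, then $Y_\gamma=v_\gamma\operatorname{diag}(v)^{-1}1_\gamma$, and Lemma 1 gives dimension $r$. Lower semicontinuity of rank gives the upper bound everywhere.

Suppose only $v_e$ vanishes. The paths through $e$ span the $e$th axis. By Lemma 1, the remaining paths span $r-1$ further dimensions. This proves equality on $\Omega$, whose complement has codimension two or is empty.

If the $\chi_\gamma$ are linearly independent on the support, the $J_s(v)$ span $\mathcal S(v)$, so $P$ is rich. This covers spanning inputs with independent dropout gates, since distinct multilinear monomials are linearly independent on the binary cube.

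For the last claim, let $M$ be the number of neurons. Consider the semialgebraic set

$$\{(v,\zeta,s^1,\dots,s^N):\ v\in\Omega,\ \zeta\in\mathcal S(v),\ |\zeta|=1,\ \zeta\cdot J_{s^k}(v)=0\text{ for all }k\}.$$

For fixed $(v,\zeta)$, the polynomial $s\mapsto\sum_\gamma\chi_\gamma(s)\,\zeta\cdot Y_\gamma(v)$ is nonzero, because the $\chi_\gamma$ are distinct monomials. Its zero set has dimension at most $M-1$.

A semialgebraic set with $k$-dimensional fibres over a $d$-dimensional base has dimension $k+d$ (Bochnak et al., 1998, Sections 2.8 and 9.3). So the displayed set has dimension at most $D+r-1+N(M-1)$. Its fibre over almost every $(s^1,\dots,s^N)\in\mathbb R^{NM}$ then has dimension at most $D+r-1-N\le D-2$. The projection of this fibre contains every $v\in\Omega$ at which the rank is below $r$. ∎

Let $K=\int K_s\,dP(s)$, where $K_s$ is the transition operator for stimulus $s$.

**Lemma 4.** *If $P$ is rich and $h\in L^2(\pi)$ satisfies $Kh=h$, then $h$ is almost everywhere a function of $Q$.*

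*Proof.* For an episode started from $\pi$, we have $\mathbb E(h(\theta_\tau)-h(\theta_0))^2=2\langle h,h-Kh\rangle_\pi=0$. The left side also vanishes for $\arctan h$, so we may assume that $h$ is bounded.

By Lemma 2, for $P$-almost every $s$ we have $h(\Phi^s_\lambda\theta)=h(\theta)$ for almost every $(\theta,\lambda)$ in the domain of the flow. Let $\zeta\in C_c^1(\Theta^D)$. By volume preservation, the $C^1$ function $\lambda\mapsto\int h\,(\zeta\circ\Phi^s_{-\lambda})\,d\theta$ is constant near zero. Differentiating gives

$$\int h\,J_s\cdot\nabla\zeta\,d\theta=0. \tag{14}$$

By continuity in $s$, this holds on all of $\operatorname{supp}P$.

**From stimuli to paths.** Let $\Sigma\subset\Theta^D$ be the set where the $J_s$ span fewer than $r$ dimensions. The map $\theta\mapsto v$ is a $C^1$ diffeomorphism onto its image. By richness, $\Sigma$ is relatively closed and has zero $(D-1)$-dimensional Hausdorff measure.

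Near a point outside $\Sigma$, Lemma 3 lets us write $Y_\gamma=\sum_{k=1}^rc_kJ_{s^k}$ with $C^1$ coefficients. Apply (14) to the test functions $c_k\zeta$ and sum. Since $\sum_kJ_{s^k}\cdot\nabla c_k=\operatorname{div}Y_\gamma=0$, we obtain

$$\int h\,Y_\gamma\cdot\nabla\zeta\,d\theta=0. \tag{15}$$

A partition of unity extends (15) to every $\zeta$ supported off $\Sigma$.

For general $\zeta$, cover $\Sigma\cap\operatorname{supp}\zeta$ by finitely many small balls whose radii satisfy $\sum_ir_i^{D-1}<\delta$. This gives a smooth cutoff $\eta$, equal to 1 near that set, with $\int(|\eta|+|\nabla\eta|)=O(\delta)$. Apply (15) to $(1-\eta)\zeta$ and let $\delta\to0$. Since $h$ is bounded, (15) holds for all $\zeta\in C^1_c(\Theta^D)$.

Applying (15) to test functions transported by the flow of $Y_\gamma$ shows that $h$ is almost everywhere invariant under that flow.

**Within an orthant.** Fix the signs $\varsigma\in\{\pm\}^D$ of the $v_e$. On this orthant, $\theta\mapsto E$ is a $C^1$ diffeomorphism onto $(0,\infty)^D$, with $d\theta=dE/\prod_e|v_e|$. By (12), equation (15) becomes

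$$\int h\,(1_\gamma\cdot\nabla_E\zeta)\prod_{e\notin\gamma}|v_e|^{-1}\,dE=0.$$

The product is positive, $C^1$ and constant along $1_\gamma$, so it can be absorbed into $\zeta$. Thus the distributional derivative of $h$ along $1_\gamma$ vanishes. By Lemma 1, the same holds in every direction of $\ker B$. Since $(0,\infty)^D$ is convex, $h=h_\varsigma(Q)$ almost everywhere on the orthant, for some measurable $h_\varsigma$.

**Between orthants.** Let $\varsigma$ and $\varsigma'$ differ only at $e$, and fix $q\in\mathbb R^H$. Apply Lemma 1 to the set of all synapses except $e$, adding path indicators to make the solution strictly positive. This gives a point with $Q=q$ and $v_e=0$, whose other coordinates are nonzero and have the prescribed signs.

Take a path $\gamma$ through $e$. At this point $Y_\gamma$ is transverse to $\{v_e=0\}$. Its flow for a short time therefore carries an open subset of one orthant, containing a point of charge $q$, into the other. The flow preserves both $h$ and $Q$. Since $Q$ is a submersion on each orthant, $h_\varsigma=h_{\varsigma'}$ almost everywhere near $q$.

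The choices of $q$ and $e$ were arbitrary, so all the functions $h_\varsigma$ agree almost everywhere. ∎

**Proof of Theorem 1.** Part (a) follows from (12) and Lemma 2.

For (b), $K$ is self-adjoint with spectrum in $[0,1]$. By the spectral theorem, $K^t$ converges strongly in $L^2(\pi)$ to the projection onto its fixed space. By (a) and Lemma 4, this projection is $\mathbb E_\pi[\,\cdot\mid Q]$. Both $K^t$ and the projection are $L^1(\pi)$ contractions, so the convergence extends to $L^1(\pi)$.

By reversibility, $\rho_t$ has density $K^t(d\rho_0/d\pi)$ with respect to $\pi$. This converges in $L^1(\pi)$ to $\mathbb E_\pi[d\rho_0/d\pi\mid Q]$, which is the density of $\rho_\infty$. The formula for $\rho_\infty$ does not involve $P$ or $\tau$, and the dynamics does not involve $V$. ∎

**Proof of Theorem 2.** If $H=0$, then (7) is empty and $\rho_\infty=\pi_V$, so only the last step is needed. Assume $H\ge1$ and put $q=\mathbb E_{\rho_0}Q$.

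**The voltage.** The voltages form a nonempty, bounded, open convex subset of $\mathbb R^H$. On this set, consider

$$\Psi(V)=\sum_e\log Z_{m_e}(\beta_e)+\sum_{j\text{ hidden}}q_jV_j.$$

This function is strictly convex, because each $\log Z_{m_e}$ is strictly convex and $V\mapsto\beta$ is affine and injective. At the boundary some $\beta_e\to0$, and then $Z_{m_e}(\beta_e)\to\infty$ because $\Theta$ is unbounded. The other terms are bounded below. So $\Psi$ has exactly one critical point.

Since $(\log Z_m)'=-\bar E$, the equation $\nabla_V\Psi=0$ is (7). It says that $\mathbb E_\pi Q=q$ for $\pi=\pi_V$.

**Reduction to the charges.** The laws $\rho_\infty$ and $\pi$ have the same conditional law given $Q$. Let $Q^0$ be the initial charge vector, and let $g$ be the density of $Q$ under $\pi$. Writing $\mathrm{Ent}$ for differential entropy,

$$\mathrm{KL}(\rho_\infty\|\pi)=-\mathrm{Ent}(Q^0)-\mathbb E\log g(Q^0).$$

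Choose one incoming synapse for each hidden neuron, and call this set $F$. In a topological order, $B_F$ is triangular with unit diagonal. Conditioning on the initial energies outside $F$ can only reduce entropy, so $\mathrm{Ent}(Q^0)\ge-AH$.

**A lower bound on $g$.** Add one outgoing synapse per hidden neuron to $F$. This gives a complete set $R$ of non-direct synapses with $|R|\le2H$. Recall that $d\theta=dE/|v|$ and $|v|\le Ce^E$. So under $\pi$, the energy of each $e\in R$ has a density satisfying $\varrho_e(E)\ge e^{-C(1+E)}$ for all $E>0$.

The density of $B_RE_R$ is

$$g_R(z)=\int\prod_{e\in R}\varrho_e(E_e)\,dE_{R\setminus F},$$

where $E_F$ is determined by $B_RE_R=z$.

Take the solution $E^\circ\ge0$ from Lemma 1(i). By Lemma 1(ii), choose paths $\gamma_1,\dots,\gamma_k$ whose indicators form a basis of $\ker B_R$, where $k=|R|-H\le H$. These paths cover $R$. Hence the vectors

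$$E^\circ+\sum_{i=1}^kt_i1_{\gamma_i},\qquad t\in(0,1)^k,$$

are strictly positive solutions, with $\ell^1$ norm at most $L(\|z\|_1+H)$.

Projection from $\ker B_R$ onto the coordinates $R\setminus F$ is an isomorphism. So the projection of this set has volume equal to the absolute determinant of a nonsingular integer matrix, which is at least 1. It follows that

$$-\log g_R(z)\le CL\,(H+\|z\|_1).$$

Under $\pi$, the remainder $Q'=Q-B_RE_R$ is independent of $E_R$, so $g(z)=\mathbb E\,g_R(z-Q')$. Take $Q'$ independent of $Q^0$. Jensen's inequality gives

$$-\mathbb E\log g(Q^0)\le CL\,\big(H+\mathbb E\|Q^0-Q'\|_1\big).$$

Under both $\rho_0$ and $\pi$, the charge $Q_j$ has mean $q_j$ and variance at most $C\deg(j)$. Also $\mathbb E_\pi\|B_RE_R\|_1\le CH$. Since the hidden degrees sum to at most $2D$, Cauchy–Schwarz yields

$$\mathbb E\|Q^0-Q'\|_1\le C\sum_{j\text{ hidden}}\sqrt{\deg(j)}+CH\le C'\sqrt{HD}.$$

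As $H\le\sqrt{HD}$, this proves (8).

**Histograms.** Under $\pi$, the weights in $S$ are i.i.d. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\pi(\Delta_S>x)\le2e^{-2|S|x^2}$. Integrating, $\mathbb E_\pi e^{|S|\Delta_S^2}\le3$. The variational formula for relative entropy then gives, for every law $\rho$,

$$|S|\,\mathbb E_\rho\Delta_S^2\le\mathrm{KL}(\rho\|\pi)+\log3. \tag{16}$$

Since $\Delta_S\le1$, Theorem 1(b), (8) and (16) together prove (9). ∎

## B Other targets

**Proof of the Proposition.**

(a) Condition on the stimuli. Compare the forced process started from $\rho_0$ with the unforced process started from $\pi_V$. The signal adds the drift $u$ to $\lambda$. By Girsanov's theorem and the chain rule, the relative entropy between the two path laws is at most $\mathrm{KL}(\rho_0\|\pi_V)+\frac1{4T}\mathbb E\int u^2$. The unforced process is stationary. Averaging over the stimuli and keeping only the final weights cannot increase relative entropy.

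(b) Suppose that $\rho$ is such a density, and put $G=\log\rho+\mathcal H$. With the teacher, $\lambda$ is a Langevin diffusion with potential $W_y(\lambda)=W(\lambda)-y_s\lambda/T$. It does not explode, by Lemma 2 and Girsanov's theorem. The transition formula in Lemma 2, with $W_y$ in place of $W$, shows that it has a positive transition density and is reversible for $e^{-W_y}d\lambda$.

Fix $s$ and a point at which $J_s\ne0$. Along any nonconstant flow line, $f_s$ increases at rate $\sum_eJ_{s,e}^2/\phi''(w_e)>0$. So a small piece of the level set of $f_s$ through our point is transverse to the flow and meets each flow line at most once. Use this piece and $\lambda$ as coordinates on the union of those flow lines. Since the flow preserves volume, Lebesgue measure is the product of a measure on the piece and $d\lambda$.

An episode stays on its flow line. Hence, on almost every line, $\rho\,d\lambda$ is a finite invariant measure. An irreducible chain with a finite invariant measure is recurrent, and its $\sigma$-finite invariant measure is unique up to scale (Meyn & Tweedie, 2009, Chapter 10). So $\rho\propto e^{-W_y}$ on almost every line. By continuity,

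$$J_s\cdot\nabla G=y_s/T\qquad\text{wherever }J_s\ne0.$$

At a point where no $v_e$ vanishes, $J_s\ne0$ for a dense set of $s$. Comparing the coefficients of the monomials $\chi_\gamma$ and using (12) gives

$$1_\gamma\cdot\nabla_EG=\frac{c_\gamma}{Tv_\gamma}.$$

Let $\gamma_1$ be any path through a hidden neuron $j$. Choose a path $\gamma_2$ that enters and leaves $j$ by different synapses. Swapping their parts after $j$ gives paths $\gamma_3,\gamma_4$ with $1_{\gamma_1}+1_{\gamma_2}=1_{\gamma_3}+1_{\gamma_4}$. Thus, on an open set,

$$\frac{c_{\gamma_1}}{v_{\gamma_1}}+\frac{c_{\gamma_2}}{v_{\gamma_2}}=\frac{c_{\gamma_3}}{v_{\gamma_3}}+\frac{c_{\gamma_4}}{v_{\gamma_4}}.$$

The four paths are distinct, so the four functions $1/v_{\gamma_i}$ are linearly independent. Hence $c_{\gamma_1}=0$ for every path through a hidden neuron, which contradicts the hypothesis. ∎

## C Recovering the potential

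**Proof of Theorem 3.** By (1) and (2),

$$(w-m)\,p(w)=-\frac{d}{dw}\,\frac{e^{-\beta E_m(w)}}{\beta Z_m(\beta)}.$$

The exponential vanishes at both ends of $I$. Integrating over $I$ shows that the mean is $m$. Integrating from $w$ to $\sup I$ gives (10).

Conversely, let $\Gamma(w)=\int_w^{\sup I}(u-m)p(u)\,du$. This function increases up to $m$, decreases after $m$, and vanishes at both ends of $I$. So it is positive on $I$. Set $\phi''=p/(\beta\Gamma)$. Then (1) gives

$$E_m(w)=\frac1\beta\log\frac{\Gamma(m)}{\Gamma(w)},$$

and $e^{-\beta E_m}\phi''$ is proportional to $p$.

It remains to check admissibility. The energy diverges at both ends of $I$. At an infinite end, finiteness of all moments gives $\Gamma(w)=O(|w|^{-k})$ for every $k$, so $E_m/\log(2+|w|)\to\infty$. Since $I\ne\mathbb R$, it has a finite end. There $dE_m/d\theta=w-m$ is bounded while $E_m\to\infty$, so $\Theta$ is unbounded. ∎

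**Derivation of the table.** The first three rows follow by substitution in (1) and (2).

For the log-normal law, let $\varphi$ be the standard normal density, and put $z=\sigma^{-1}\log(w/m)+\sigma/2$. Then $p(w)=\varphi(z)/(\sigma w)$ and $\Gamma(w)=m\int_{z-\sigma}^z\varphi$. Therefore

$$\frac{\Gamma(w)}{p(w)}=\sigma^2mw\int_0^1e^{\sigma tz-\sigma^2t^2/2}\,dt=\sigma^2m^2\int_0^1\Big(\frac wm\Big)^{1+t}e^{\sigma^2t(1-t)/2}\,dt.$$

Multiplying by $\beta$ gives (11).
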